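# Tower-Type Lower Bounds for Leader-Follower Mean Field LQG Games with Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives lower bounds on the error of the mean field approximation in the leader-follower linear-quadratic-Gaussian games of Wang, Zhang and Zhang. For every $k$, we construct a game of dimension $O(k)$ on the unit horizon, with coefficients in $\{0,1\}$ and identity weight matrices. The leader's value over all linear feedback gains is computed exactly. Its distance from the mean field value is asymptotic to the reciprocal of the $k$-fold iterated logarithm of the number $N$ of followers. An error below $1/4$ requires $N$ to exceed a tower of $k$ exponentials. The open-loop value behaves in the same way when the weights on the leader's control and on the states that it drives are set to zero. In a second game, with semidefinite state weights and definite control weights, the feedback value is zero for every $N$, while the mean field value is at least one. There, a feedback equilibrium with vanishing errors needs gains of order $\log N$, and this order suffices.

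**Key words.** Stackelberg game, mean field team, multiplicative noise, convergence rate, lower bound

**MSC codes.** 49N80, 91A16, 91A65, 93E20

## 1. Introduction

### 1.1. Background and Motivation

A mean field (MF) model is useful to the extent that it describes a finite population. For leader-follower games, the available error bounds are powers of $N$. Moon and Başar [11] obtained the order $N^{-1/2}$ for linear-quadratic-Gaussian (LQG) games. The work [3] proved polynomial rates for nonlinear games with norm-bounded controls. Djete [8] proved convergence of the leader's value for compact action sets and uncontrolled diffusion. For cooperative agents without a leader, [9] obtained a loss of order $1/N$ per agent in the LQG case, and [7] gave polynomial upper and lower bounds in the nonlinear case.

Wang, Zhang and Zhang [14], following [13], study open-loop and feedback solutions for one leader and $N$ cooperating followers. Their model has multiplicative noise, and the followers' state average enters both the drift and the diffusion of the leader. For both solutions, they state an equilibrium error $O(N^{-1/2})$ and a formula for the leader's limiting cost. This raises the question of how accurately the limiting problem can predict the best cost available to the leader.

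Two negative results are close to this question. Sanjari, Bose and Başar [12] showed that incentive strategies for noncooperative followers need not have a finite-energy limit, because the influence of each follower vanishes. That obstruction is absent when the followers act as a team. Cohen [5] showed that coalitions in an LQG Nash game can profit from fluctuations of the empirical mean, by amounts that vanish as $N\to\infty$. To our knowledge, neither of the two phenomena below has been exhibited for leader-follower games with cooperating followers.

### 1.2. Contribution and Novelty

We compare the leader's value $V_N$ with its MF counterpart $\bar V$. As in [14], no bound is imposed on controls or gains. The contributions are the following.

- For every $k$, we give a game with all six weight matrices equal to the identity whose feedback values satisfy
$$V_N-\bar V\sim \frac{1}{\underbrace{\log\log\cdots\log}_{k}N}$$
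(Theorem 4.1). The state dimensions are $8k+1$ and $3k+1$. Thus no power of $N$, and no fixed iterated logarithm, is a rate for the whole class. The lower bound on the cost holds for all adapted controls of all players.
- The same formula holds for the open-loop values of a variant in which the leader's weights are only positive semidefinite (Theorem 3.5). In both results, the infimum $\bar V$ is not attained.
- In a game satisfying the assumptions of [14, Section 4], the feedback values do not converge to $\bar V$. No gain independent of $N$ is asymptotically optimal, and the necessary size of the gain has order $\log N$ (Theorem 4.3 and Corollary 4.4).

The first construction uses the feature of [14] mentioned above. One coordinate of the state average appears in the drift of one leader state and in the diffusion of another. This turns a small weight $\delta$ into a cost of about $1/\log(1/\delta)$. A further diffusion term makes that cost the small weight for the next coordinate, so the logarithm can be iterated.

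Several ingredients are classical. Small control weights are the subject of cheap control [10], and [4] showed that control-dependent noise acts as a control weight. A single stage of the construction is the logarithmic cutoff used to prove that a point in the plane has zero capacity. Enforcing a team optimum by a threat goes back to [1, 2]. The second game uses incentives on volatility, an idea familiar from contract theory [6], but produces them with a memoryless linear feedback.

### 1.3. Organization and Notation

Section 2 defines the values and the first family of games. Sections 3 and 4 treat open-loop and feedback solutions. Section 5 evaluates the bounds numerically, and Section 6 concludes. The longer proofs are in the appendices.

*Notation:* The horizon is $[0,1]$. We write $|\cdot|$ for the Euclidean or operator norm, $|x|_Q^2=x^\top Qx$, and $\|f\|^2=\mathbb E\int_0^1|f|^2dt$. For a deterministic gain, $\|K\|_1=\int_0^1|K|dt$ and $\|K\|_\infty=\sup_t|K(t)|$. Superscripts $j$ on vectors denote coordinates. Set
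$$\ell_0(N)=N,\quad \ell_{j+1}(N)=\log\ell_j(N),\qquad \mathsf T_0=1,\quad \mathsf T_{j+1}=e^{\mathsf T_j},$$
so that $\ell_k(\mathsf T_k)=1$. The letter $\kappa$ denotes an absolute constant that may change between occurrences.

## 2. Problem Formulation

The model of [14] has the dynamics
$$
\begin{aligned}
dx_0&=(A_0x_0+G_0x^{(N)}+B_0u_0)dt+(C_0x_0+\bar G_0x^{(N)}+D_0u_0)dW_0,\\
dx_i&=(Ax_i+Bu_i+Gx^{(N)}+Fx_0)dt+(Cx_i+Du_i+\bar Gx^{(N)}+\bar Fx_0)dW_i.
\end{aligned}\tag{2.1}
$$
Here $x^{(N)}=\frac1N\sum_{i=1}^Nx_i$, the coefficients are constant, and $W_0,\dots,W_N$ are independent scalar Brownian motions. In our examples $x_i(0)=0$ for $i\ge1$, and $x_0(0)$ is independent of the noises. The costs are
$$
\begin{aligned}
J_0&=\mathbb E\int_0^1\big(|x_0-\Gamma_0x^{(N)}|_{Q_0}^2+|u_0|_{R_0}^2\big)dt+\mathbb E|x_0(1)-\hat\Gamma_0x^{(N)}(1)|_{H_0}^2,\\
J_i&=\mathbb E\int_0^1\big(|x_i-\Gamma x^{(N)}-\Gamma_1x_0|_Q^2+|u_i|_R^2\big)dt+\mathbb E|x_i(1)-\hat\Gamma x^{(N)}(1)-\hat\Gamma_1x_0(1)|_H^2 .
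\end{aligned}\tag{2.2}
$$
Throughout, all weights are positive semidefinite and $R>0$.

Let $\mathcal F^0$ be the augmented filtration of $x_0(0)$ and $W_0$. Let $\mathcal F$ also contain $W_1,\dots,W_N$. The followers choose a square-integrable $\mathcal F$-adapted profile $u=(u_1,\dots,u_N)$ to minimize $J_{\rm soc}=\frac1N\sum_iJ_i$.

The leader announces a strategy $\gamma$ of one of two kinds.

- **Open-loop:** a square-integrable $\mathcal F^0$-adapted process $u_0$.
- **Feedback:** a deterministic gain $K=(P_0,\bar P)\in L^2(0,1)$, with $u_0=P_0x_0+\bar Px^{(N)}$.

The second is the form in Problem (P3) of [14]. Remark 4.6 covers the version with a conditional mean in place of $x^{(N)}$.

For each $\gamma$, the social cost is a continuous, uniformly convex quadratic functional of $u$, so it has a unique minimizer. Let $J^N(\gamma)$ be the leader's cost under this response.

**Definition 2.1.** The leader's value and MF value are
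$$V_N=\inf_\gamma J^N(\gamma),\qquad \bar V=\inf_\gamma\bar J(\gamma),\qquad\text{where }\ \bar J(\gamma)=\limsup_{N\to\infty}J^N(\gamma).$$
Superscripts $\rm o$ and $\rm f$ indicate open-loop and feedback strategies.

The proofs show that our statements about $\bar V$ are unchanged if $\limsup$ is replaced by $\liminf$.

Call a profile an *$\epsilon_1$-optimal response* if its social cost is within $\epsilon_1$ of the minimum. The next definition follows [14, Definition 2.2].

**Definition 2.2.** A feedback $(\epsilon_1,\epsilon_2)$-Stackelberg equilibrium consists of a gain $\hat K$ and a choice of an $\epsilon_1$-optimal response $\hat u(K)$ to each gain $K$, such that
$$J_0(\hat K,\hat u(\hat K))\le J_0(K,\hat u(K))+\epsilon_2\quad\text{for all }K.$$

We now define the game $\mathcal G_k(\rho)$ for $k\ge1$ and $\rho\in\{0,1\}$. Follower $i$ has control $u_i\in\mathbb R^{3k}$ and state $x_i=(Y_i,z_i)$, where $Y_i=(y_i,y_i',y_i'')\in(\mathbb R^k)^3$ and $z_i\in\mathbb R$. Write $x^{(N)}=(Y,z)$ and $Y=(y,y',y'')$, and let $U$ be the average of the $u_i$.

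The leader has control $u_0=(v,r)\in\mathbb R^{3k}\times\mathbb R^{3k}$ and state
$$x_0=(a,b,c,h,o)\in\mathbb R^k\times\mathbb R^k\times\mathbb R^{3k}\times\mathbb R^{3k}\times\mathbb R .$$
With the convention $y^{k+1}=0$, the dynamics are
$$
\begin{aligned}
&dY_i=u_i\,dt,\qquad dz_i=y_i^1\,dW_i,\\
&da^j=y^jdt+y^{j+1}dW_0,\qquad db^j=y^jdW_0\qquad(1\le j\le k),\\
&dc=v\,dt,\qquad dh=r\,dW_0,\qquad do=0 .
\end{aligned}\tag{2.3}
$$
Initially $a^k(0)=1$, and every other coordinate is zero. The coordinate $o\equiv0$ serves only to put the costs in the form (2.2). They are
$$
\begin{aligned}
J_0&=\|a-y'\|^2+\|b\|^2+\mathbb E\big[|a(1)|^2+|b(1)-y''(1)|^2+z(1)^2\big]+\rho\,\mathcal E,\\
J_i&=\|u_i\|^2+\|Y_i-c\|^2+\|z_i\|^2+\mathbb E\big[|Y_i(1)-Y(1)-h(1)|^2+z_i(1)^2\big],
\end{aligned}\tag{2.4}
$$
where
$$\mathcal E=\|u_0\|^2+\|c\|^2+\|h\|^2+\mathbb E|c(1)|^2+\mathbb E|h(1)|^2\le3\|u_0\|^2 .\tag{2.5}$$

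This is (2.2) with $Q=H=I$, $R=I$, $R_0=\rho I$, $Q_0=H_0=\operatorname{diag}(I,I,\rho I,\rho I,1)$, $\Gamma=0$, and
$$
\begin{gathered}
\Gamma_0x^{(N)}=(y',0,0,0,0),\qquad \hat\Gamma_0x^{(N)}=(0,y'',0,0,z),\\
\Gamma_1x_0=(c,0),\qquad \hat\Gamma x^{(N)}=(Y,0),\qquad \hat\Gamma_1x_0=(h,0).
\end{gathered}
$$
All coefficient matrices have entries in $\{0,1\}$. For $\rho=1$, all six weights are identity matrices.

## 3. Open-loop Solutions to Leader-Follower MF Games

### 3.1. The Social Control Problem for the Followers

The average $Y$ determines $(a,b)$ through (2.3). Define
$$\mathcal C_N(Y)=\|a-y'\|^2+\|b\|^2+\mathbb E|a(1)|^2+\mathbb E|b(1)-y''(1)|^2+\frac1N\|y^1\|^2 .$$
This functional is continuous for the norm $(\|Y\|^2+\mathbb E|Y(1)|^2)^{1/2}$. The martingales $z_i$ are orthogonal, so
$$\mathbb Ez(1)^2=\frac1{N^2}\sum_i\|y_i^1\|^2\ge\frac1N\|y^1\|^2 .$$
Consequently,
$$J_0\ge\mathcal C_N(Y)+\rho\,\mathcal E,\quad\text{with equality if }u_1=\dots=u_N.\tag{3.1}$$

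Let $\mathbb H$ be the Hilbert space of square-integrable $\mathcal F^0$-adapted processes with values in $\mathbb R^{3k}$.

**Lemma 3.1.** *In $\mathcal G_k(\rho)$, let $\gamma$ be an open-loop strategy, or a feedback strategy that does not use $z$. Then all followers respond with the same control $U$, which minimizes*
$$\Phi(U)=\|U\|^2+\|Y-c\|^2+\mathbb E\int_0^1(2-t)(y^1)^2dt+\mathbb E|h(1)|^2\tag{3.2}$$
*over $\mathbb H$. This control does not depend on $N$, and*
$$J^N(\gamma)=\mathcal C_N(Y)+\rho\,\mathcal E=\bar J(\gamma)+\frac1N\|y^1\|^2 .\tag{3.3}$$

*Proof.* We have $\|z_i\|^2+\mathbb Ez_i(1)^2=\mathbb E\int_0^1(2-t)(y_i^1)^2dt$. Jensen's inequality for the average over $i$ therefore gives $J_{\rm soc}\ge\Phi(U)$, with equality exactly when the $u_i$ coincide.

Given $U$, the pair $(x_0,Y)$ solves a linear equation driven by $W_0$ in which $N$ does not appear. Replacing $U(t)$ by $\mathbb E[U(t)|\mathcal F_t^0]$ replaces this pair by its conditional expectation, and so does not increase $\Phi$. Hence the unique minimizer lies in $\mathbb H$ and is independent of $N$. Now (3.3) follows from (3.1). $\square$

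### 3.2. Optimization for the Leader

Define continuous positive functions on $[0,1]$ by
$$p_0=\frac1N,\qquad q_j(t)=1-t+p_{j-1}(t),\qquad p_j(t)=\Big(1+\int_t^1\frac{ds}{q_j(s)}\Big)^{-1}.\tag{3.4}$$
They solve the Riccati equations $\dot p_j=p_j^2/q_j$, $p_j(1)=1$. Put
$$\nu_k(N)=p_k(0).$$
Let $X=(a,b)$, and define the continuous matrix $\Pi(t)$ by
$$\Pi(t)X=\big(-\operatorname{diag}(p_j/q_j)\,a,\ a,\ b\big).$$
Let $(X^*,Y^*)$ solve the equations for $(a,b)$ in (2.3) with $Y^*=\Pi X^*$.

**Proposition 3.2.** *In $\mathcal G_k(\rho)$, all square-integrable $\mathcal F$-adapted controls $(u_0,u)$ satisfy $J_0\ge\nu_k(N)$. Moreover, $\mathcal C_N(Y^*)=\nu_k(N)$.*

*Proof.* Itô's formula for $\sum_jp_j(a^j)^2$ gives
$$\mathbb E|a(1)|^2=p_k(0)+\mathbb E\int_0^1\Big[\sum_{j=1}^k\Big(\frac{p_j^2}{q_j}(a^j)^2+2p_ja^jy^j\Big)+\sum_{j=2}^kp_{j-1}(y^j)^2\Big]dt .$$
Add $\|b\|^2=\mathbb E\int_0^1(1-t)|y|^2dt$ and $p_0\|y^1\|^2$. The coefficient of $(y^j)^2$ becomes $q_j$, and hence
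$$\mathcal C_N(Y)=\nu_k(N)+\sum_{j=1}^k\mathbb E\int_0^1q_j\Big(y^j+\frac{p_j}{q_j}a^j\Big)^2dt+\|a-y'\|^2+\mathbb E|b(1)-y''(1)|^2 .$$
Every term after the first is nonnegative and vanishes at $Y^*$. The bound on $J_0$ follows from (3.1). $\square$

**Lemma 3.3.** *If $N\ge\mathsf T_k$, then*
$$\frac1{\ell_k(N)+3}\le\nu_k(N)\le\frac1{\ell_k(N)-1/10}.$$
*If $1\le N\le\mathsf T_k$, then $\nu_k(N)\ge1/4$.*

*Proof.* See Appendix A. $\square$

The followers cannot produce $Y^*$ itself, since their average is absolutely continuous and starts at zero. For $\lambda>0$, let $Y^\lambda$ be the average generated by the control
$$U^\lambda=\lambda(\Pi X^\lambda-Y^\lambda)\in\mathbb H,\tag{3.5}$$
where $X^\lambda$ is the corresponding pair $(a,b)$.

**Lemma 3.4.** *For fixed $N$, $\mathcal C_N(Y^\lambda)\to\nu_k(N)$ as $\lambda\to\infty$.*

*Proof.* See Appendix A. $\square$

**Theorem 3.5.** *In $\mathcal G_k(0)$, we have $V_N^{\rm o}=\nu_k(N)$ for every $N$, and $\bar V^{\rm o}=0$. In particular, $V_N^{\rm o}-\bar V^{\rm o}\sim1/\ell_k(N)$.*

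*Proof.* Take $u_0=(v,0)$ with $v\in\mathbb H$, and let $\mathcal If(t)=\int_0^tf\,ds$ on $\mathbb H$. By Lemma 3.1, the response solves
$$\mathcal AU=\mathcal I^*\mathcal Iv,\qquad \mathcal A=\mathrm{Id}+\mathcal I^*\big(I+(2-t)e_1e_1^\top\big)\mathcal I,$$
where $e_1$ is the first basis vector. The bounded operator $\mathcal A\ge\mathrm{Id}$ is invertible. The operator $\mathcal I^*\mathcal I$ is self-adjoint and injective, so its range is dense. Thus the responses are dense in $\mathbb H$.

Approximating $U^\lambda$ by responses and using (3.3) gives $V_N^{\rm o}\le\mathcal C_N(Y^\lambda)$. Lemma 3.4 and Proposition 3.2 now yield $V_N^{\rm o}=\nu_k(N)$. Finally, (3.3) gives $0\le\bar V^{\rm o}\le\nu_k(N)$ for every $N$, and Lemma 3.3 completes the proof. $\square$

**Remark 3.6.** The open-loop analysis of [14] starts from an optimizer of the limiting problem. Theorem 3.5 shows what can happen when that problem is only convex. In $\mathcal G_k(1)$, by contrast, $\bar J$ is uniformly convex in $u_0$ and has a minimizer. Then (3.3) gives $0\le V_N^{\rm o}-\bar V^{\rm o}=O(1/N)$.

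## 4. Feedback Solutions to Leader-Follower MF Games

### 4.1. Iterated-Logarithmic Convergence

Definite weights do not protect the feedback value, because a large gain can threaten the followers while the realized control stays small. In $\mathcal G_k(1)$, the open-loop error is $O(1/N)$, but the feedback error is as follows.

**Theorem 4.1.** *In $\mathcal G_k(1)$, we have $V_N^{\rm f}=\nu_k(N)$ for every $N$, and $\bar V^{\rm f}=0$. Consequently,*
$$\frac1{\ell_k(N)+3}\le V_N^{\rm f}-\bar V^{\rm f}\le\frac1{\ell_k(N)-1/10}\qquad\text{for }N\ge\mathsf T_k,$$
*and $V_N^{\rm f}-\bar V^{\rm f}\ge1/4$ for $N\le\mathsf T_k$.*

*Proof.* See Appendix B. $\square$

**Remark 4.2.** By Proposition 3.2, the cost cannot be reduced below $\nu_k(N)$ by nonlinear strategies, memory, centralized information or inexact responses.

The MF value zero is not attained in Theorem 3.5 or 4.1. Indeed, fix $\gamma$. Comparison with $u=0$ bounds $\|U\|$, and hence $\sup_t\mathbb E|y(t)|^2$, uniformly in $N$. If $J^N(\gamma)\to0$, then $\mathbb E\int_0^1(1-t)|y|^2dt\to0$. It follows that $\|y\|\to0$ and $\mathbb E|a(1)|^2\to1$, a contradiction.

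### 4.2. Failure of Convergence

Definition 2.1 implies $\limsup_NV_N\le\bar V$. We now show that this inequality can be strict.

In the game $\mathcal G_*$, the leader has a scalar control and state $x_0=(\theta,w,h)\in\mathbb R^2\times\mathbb R^2\times\mathbb R$. Follower $i$ has control $u_i\in\mathbb R^2$ and state $x_i=(y_i,z_i)\in\mathbb R^2\times\mathbb R^2$. With $x^{(N)}=(y,z)$, the dynamics are
$$
\begin{aligned}
&d\theta=0,\qquad dw=z\,dt,\qquad dh=u_0\,dt,\\
&dy_i=u_i\,dt,\qquad dz_i=(u_i-4\theta)\,dW_i .
\end{aligned}\tag{4.1}
$$
Here $\theta\sim\mathcal N(0,I_2)$, and the other coordinates start at zero. The costs are
$$J_0=\|u_0\|^2+\mathbb E|\theta-y(1)|^2,\qquad J_i=\|u_i\|^2+\mathbb E\big(y_i^1(1)-y^1(1)-h(1)\big)^2 .\tag{4.2}$$
This is an instance of (2.1)–(2.2) with $R_0=1$, $R=I$, $Q=0$, $Q_0=0$, $H\ge0$, $H_0\ge0$ and $\hat\Gamma=I$.

The leader influences the followers only through the scalar $h(1)$. In the limit, this lets the leader induce a response to only one linear combination of the coordinates of $\theta$. For finite $N$, the leader can amplify the fluctuation $z$ into $h(1)$. The variance of $h(1)$ then penalizes the followers' controls separately at each time.

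**Theorem 4.3.** *There is an absolute constant $\kappa$ such that the following hold in $\mathcal G_*$ for all $N\ge1$ and $\epsilon_1\in[0,1]$.*

*(i) For every gain $K$ and every $\epsilon_1$-optimal response,*
$$J_0^{1/2}\ge1-\big(\epsilon_1+\kappa N^{-1/2}e^{4\|K\|_1}\big)^{1/2}.$$

*(ii) For every $L\ge1$, there is a continuous gain with $\bar P=0$ and $\|K\|_\infty\le L+\kappa\sqrt N e^{-L/4}$ for which every $\epsilon_1$-optimal response gives*
$$J_0\le\kappa L^2\big(e^{-L/12}+\epsilon_1\big).$$

*Proof.* See Appendix C. $\square$

**Corollary 4.4.** *The game $\mathcal G_*$ has the following properties.*

*(a) $V_N^{\rm f}=0$ for every $N$, whereas $\bar V^{\rm f}\ge1$.*

*(b) Every sequence of feedback $(\epsilon_1,\epsilon_2)$-Stackelberg equilibria with $\epsilon_1\to0$ and $\|\hat K_N\|_1\le\frac19\log N$ for large $N$ has $\liminf_N\epsilon_2\ge1$.*

*(c) For $N\ge2$, there is a feedback $(0,\epsilon_2)$-Stackelberg equilibrium with $\|\hat K_N\|_\infty\le2\log N+\kappa$ and $\epsilon_2=O(N^{-1/6}\log^2N)$.*

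*Proof.* For (a), take $\epsilon_1=0$. Let $L\to\infty$ in (ii), and let $N\to\infty$ for each fixed gain in (i).

For (b), part (i) bounds the equilibrium cost below by $1-o(1)$. The deviation in (ii) then gives $\liminf_N\epsilon_2\ge1-\kappa L^2e^{-L/12}$ for every $L\ge1$.

For (c), use exact responses, take $L=2\log N$ in (ii), and recall that $J_0\ge0$. $\square$

**Remark 4.5.** The hypotheses of [14, Theorem 4.6] hold in $\mathcal G_*$. In the notation of that paper, its Riccati equations are solved by
$$M=-\bar M=\frac{H}{2-t},\qquad M^0=\bar\Lambda^\top=0,\qquad P_0=0,\qquad\bar P=0,$$
with $\Lambda^0,\Theta_1,\Theta_2,\Theta_3$ equal to their terminal values. By Corollary 4.4(b), the equilibrium assertion of that theorem fails when the followers respond to each deviation, as its definition requires. Its proof varies the leader's control with the followers' gains held fixed, which is a different comparison. The corollary also shows that no other choice of a gain independent of $N$ repairs the assertion, even with a slower rate.

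**Remark 4.6.** The results also hold for $u_0=P_0x_0+\bar P\bar x$, where $\bar x=\mathbb E[x^{(N)}|\mathcal F_t^0]$.

- Proposition 3.2 does not involve the form of the strategy. The proof of Lemma 3.1 gives the same response, since $Y$ is $\mathcal F^0$-adapted for $U\in\mathbb H$.
- The gain in Theorem 4.3(ii) has $\bar P=0$.
- For Theorem 4.3(i), replace $U$ by its conditional expectation in (C.1). The minimizer (C.2) and the subsequent estimates are unchanged.

In addition, Appendix C tests $\epsilon_1$-optimality only against controls of the form $u_i=K_0(t)x_0$. So Theorem 4.3 remains valid when followers are restricted to the decentralized feedback form of [14].

## 5. Numerical Example

Set $s_0=N$ and $s_j=1+\log(1+s_{j-1})$. Inequality (A.1) gives $\nu_k(N)\ge1/s_k$, with equality for $k=1$. Table 1 lists these bounds, rounded down. For scale, the initial deviation is $|a(0)|^2=1$.

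**Table 1.** Lower bounds on $V_N^{\rm f}-\bar V^{\rm f}$ in $\mathcal G_k(1)$.

| $N$ | $N^{-1/2}$ | $k=1$ | $k=2$ | $k=3$ |
|---|---|---|---|---|
| $10^2$ | $10^{-1}$ | 0.178 | 0.346 | 0.424 |
| $10^6$ | $10^{-3}$ | 0.067 | 0.265 | 0.390 |
| $10^{100}$ | $10^{-50}$ | 0.004 | 0.155 | 0.332 |

## 6. Concluding Remarks

With unrestricted gains, the feedback value of a leader-follower MF-LQG game with multiplicative noise can approach its MF value at any iterated-logarithmic rate, even for identity weights. With semidefinite state weights, it can stay a fixed distance away. A general polynomial rate therefore needs an additional hypothesis, such as a bound on the gains.

The dimension of $\mathcal G_k$ grows with $k$. We do not know whether a single game with constant coefficients can converge more slowly than every iterated logarithm. We also do not know whether the failure of convergence occurs on an open set of coefficients.

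## Appendix A. Proof of Lemmas 3.3 and 3.4

*Proof of Lemma 3.3.* Regard $N\ge1$ as a real parameter, and put $S_j(\tau)=1/p_j(1-\tau)$. Then $\nu_k(N)=1/S_k(1)$ and
$$S_0=N,\qquad S_j(\tau)=1+\int_0^\tau\frac{ds}{s+1/S_{j-1}(s)} .$$
Each $S_j$ is nondecreasing in $\tau$ and in $N$. In particular,
$$S_j(1)\le1+\log\big(1+S_{j-1}(1)\big).\tag{A.1}$$

Let $N\ge\mathsf T_k$, so that $\ell_0\ge\dots\ge\ell_k\ge1$. If $S_{j-1}(1)\le\ell_{j-1}+3$, then (A.1) gives
$$S_j(1)\le1+\log(5\ell_{j-1})\le\ell_j+3 .$$
By induction, $S_k(1)\le\ell_k+3$.

For the other direction, we show by induction that $S_j(1/\ell_j)\ge\ell_j/2$ for $0\le j\le k$. This is clear for $j=0$. Assume it for $j-1$, and let $\sigma=1/\ell_{j-1}$. Then $1/S_{j-1}(s)\le2\sigma$ for $s\ge\sigma$. For $\sigma\le\tau\le1$, we obtain
$$S_j(\tau)\ge1+\log\frac{\tau+2\sigma}{3\sigma}\ge\ell_j+\log\tau-\frac1{10},\tag{A.2}$$
because $\log3<1.1$. Take $\tau=1/\ell_j$. Since $x/2-\log x\ge1-\log2>1/10$ for all $x>0$, the induction is complete. Taking $j=k$ and $\tau=1$ in (A.2) gives $S_k(1)\ge\ell_k-1/10$.

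Finally, if $N\le\mathsf T_k$, monotonicity gives $\nu_k(N)\ge\nu_k(\mathsf T_k)\ge1/4$. $\square$

*Proof of Lemma 3.4.* Define $\mathcal T_\lambda f(t)=\int_0^t\lambda e^{-\lambda(t-s)}f(s)\,ds$. By (3.5), $Y^\lambda=\mathcal T_\lambda(\Pi X^\lambda)$, and so
$$Y^\lambda-Y^*=\mathcal T_\lambda\big(\Pi(X^\lambda-X^*)\big)+(\mathcal T_\lambda Y^*-Y^*).$$
Put
$$\delta_\lambda(t)=\mathbb E|Y^\lambda(t)-Y^*(t)|^2,\qquad \eta_\lambda(t)=\mathbb E|\mathcal T_\lambda Y^*(t)-Y^*(t)|^2 .$$
The equations for $(a,b)$ give $\mathbb E|X^\lambda(t)-X^*(t)|^2\le5\int_0^t\delta_\lambda\,ds$. The kernel of $\mathcal T_\lambda$ has mass at most one. Hence
$$\delta_\lambda(t)\le2\eta_\lambda(t)+10\|\Pi\|_\infty^2\int_0^t\delta_\lambda(s)\,ds .$$

Since $Y^*$ is continuous in mean square, the functions $\eta_\lambda$ are uniformly bounded and tend to zero at each $t\in(0,1]$. Gronwall's inequality and dominated convergence give $\int_0^1\delta_\lambda\,dt\to0$ and $\delta_\lambda(1)\to0$. Therefore $\mathcal C_N(Y^\lambda)\to\mathcal C_N(Y^*)=\nu_k(N)$. $\square$

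## Appendix B. Proof of Theorem 4.1

Proposition 3.2 gives $V_N^{\rm f}\ge\nu_k(N)$. For the reverse inequality, fix $N$ and $\lambda,\varepsilon>0$. Let $K_L$ be the continuous gain defined by
$$v=\lambda(\varepsilon\Pi X-c),\qquad r=L\,(Y-c/\varepsilon).\tag{B.1}$$
The state $c$ stores a small copy of the desired average, and $r$ penalizes departures from it. This strategy does not use $z$, so Lemma 3.1 applies.

*(For the followers.)* By (B.1), $c=\varepsilon\mathcal T_\lambda(\Pi X)$. Define
$$\mathcal R(U)=Y-\mathcal T_\lambda(\Pi X).$$
This is a continuous affine map of $\mathbb H$ into itself. It vanishes exactly when $U=\lambda(\Pi X-Y)$. By uniqueness for linear stochastic differential equations, its only zero is $U^\lambda$.

Since $\mathbb E|h(1)|^2=\|r\|^2=L^2\|\mathcal R(U)\|^2$, we can write
$$\Phi(U)=\Psi(U)+L^2\|\mathcal R(U)\|^2,$$
where $\Psi$ is the sum of the first three terms of (3.2). The functional $\Psi$ does not depend on $L$. Also, $\Psi-\|\cdot\|^2$ is a nonnegative continuous convex quadratic functional.

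Let $U_L$ be the response to $K_L$. Comparison with $U^\lambda$ gives
$$\Psi(U_L)+L^2\|\mathcal R(U_L)\|^2\le\Psi(U^\lambda).\tag{B.2}$$
Thus $U_L$ is bounded, and $\mathcal R(U_L)\to0$ as $L\to\infty$. Every weak cluster point of $U_L$ is a zero of $\mathcal R$. Hence $U_L$ converges weakly to $U^\lambda$.

By convexity,
$$\Psi(U_L)\ge\Psi(U^\lambda)+\langle\nabla\Psi(U^\lambda),U_L-U^\lambda\rangle+\|U_L-U^\lambda\|^2 .$$
Combining this with (B.2), we find
$$\|U_L-U^\lambda\|^2+\|r\|^2\le-\langle\nabla\Psi(U^\lambda),U_L-U^\lambda\rangle\longrightarrow0 .\tag{B.3}$$

*(For the leader.)* The control $v=\varepsilon\lambda(\Pi X-\mathcal T_\lambda(\Pi X))$ depends continuously on $U$. By (B.3), it converges to $\varepsilon U^\lambda$, while $r\to0$. From (2.5) and (3.3),
$$\limsup_{L\to\infty}J^N(K_L)\le\mathcal C_N(Y^\lambda)+3\varepsilon^2\|U^\lambda\|^2 .$$
Let $\varepsilon\to0$ and then $\lambda\to\infty$. Lemma 3.4 gives $V_N^{\rm f}\le\nu_k(N)$.

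The same gains satisfy $\bar J(K_L)\le J^N(K_L)$ by (3.3). Hence $0\le\bar V^{\rm f}\le\nu_k(N)$ for every $N$. Lemma 3.3 yields $\bar V^{\rm f}=0$ and the stated bounds. $\square$

## Appendix C. Proof of Theorem 4.3

Write $\|u\|_N^2=\frac1N\sum_i\|u_i\|^2$, and let $U$ be the average control. By (4.2),
$$J_{\rm soc}(u)=\|u\|_N^2+\Delta(u)+\mathbb Eh(1)^2,\qquad \Delta(u)=\frac1N\sum_i\mathbb E\big(y_i^1(1)-y^1(1)\big)^2 .$$
The quadratic form $\Delta$ is nonnegative and vanishes when the $u_i$ coincide.

*Proof of (i).* Under the gain $K$, the vector $(x_0,x^{(N)})$ solves a linear equation with inputs $U\,dt$ and $dz$. Its drift matrix has norm at most $1+|K(t)|$. Its transition matrices are therefore bounded by $\Lambda=e^{1+\|K\|_1}$. Variation of constants gives
$$h(1)=\bar h(u)+\zeta(u),\qquad \bar h(u)=\alpha^\top\theta+\int_0^1g^\top U\,dt,\qquad \zeta(u)=\int_0^1f^\top dz,\tag{C.1}$$
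where $\alpha,g(t),f(t)\in\mathbb R^2$ are deterministic and bounded by $\Lambda$. By Itô's isometry,
$$\mathbb E\zeta(u)^2\le\frac{\Lambda^2}{N}\|u-4\theta\|_N^2 .$$

Let $\bar J_{\rm soc}$ be $J_{\rm soc}$ with $\bar h(u)$ in place of $h(1)$. Minimization along each sample path shows that its minimizer is the adapted control
$$\bar u_i(t)=-\frac{g(t)\,\alpha^\top\theta}{1+\int_0^1|g|^2ds},\qquad i=1,\dots,N.\tag{C.2}$$
Expanding about this minimizer gives
$$\bar J_{\rm soc}(u)-\bar J_{\rm soc}(\bar u)\ge\|u-\bar u\|_N^2 .\tag{C.3}$$

Now let $u$ be an $\epsilon_1$-optimal response. Comparison with the zero control gives $J_{\rm soc}(u)\le\kappa\Lambda^2$ and $\bar J_{\rm soc}(\bar u)\le\Lambda^2$. Hence $\|u\|_N$ and $\|\bar u\|_N$ are at most $\kappa\Lambda$. At both profiles, the triangle inequality yields
$$\big|J_{\rm soc}^{1/2}-\bar J_{\rm soc}^{1/2}\big|\le(\mathbb E\zeta^2)^{1/2}\le\kappa\Lambda^2N^{-1/2}.$$
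At each of them, one of the two square roots is at most $\kappa\Lambda$. Thus $|J_{\rm soc}-\bar J_{\rm soc}|\le\kappa\Lambda^4N^{-1/2}$ at both. Since $J_{\rm soc}(u)\le J_{\rm soc}(\bar u)+\epsilon_1$, (C.3) implies
$$\mathbb E|y(1)-\bar y(1)|^2\le\|u-\bar u\|_N^2\le\epsilon_1+\kappa\Lambda^4N^{-1/2},\tag{C.4}$$
where $\bar y(1)=\int_0^1\bar u_1\,dt$.

By (C.2), $\bar y(1)=\beta\alpha^\top\theta$ for a deterministic $\beta\in\mathbb R^2$. The matrix $I-\beta\alpha^\top$ fixes a unit vector orthogonal to $\alpha$, so its Frobenius norm is at least one. As $\theta$ has identity covariance, $\mathbb E|\theta-\bar y(1)|^2\ge1$. Part (i) follows from (C.4) and the triangle inequality.

*Proof of (ii).* Set
$$\omega(t)=(\cos2\pi t,\ \sin2\pi t)^\top,\qquad \psi(t)=\sqrt N\,e^{L/4}\big(\tfrac12-t\big)_+^3\,\omega(t).$$
The function $\psi$ is $C^2$, vanishes on $[\frac12,1]$, and satisfies $|\ddot\psi|\le\kappa\sqrt Ne^{L/4}$. The leader announces
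$$u_0=Lh+e^{-L(1-t)}\ddot\psi(t)^\top w .\tag{C.5}$$
This gain is continuous, has $\bar P=0$, and obeys the stated bound. Solving for $h$ and integrating by parts twice, we obtain
$$h(t)=e^{-L(1-t)}\int_0^t\ddot\psi^\top w\,ds,\qquad h(1)=\int_0^1\psi^\top dz .\tag{C.6}$$

*(For the followers.)* Put $m(t)=e^{L/2}(\frac12-t)_+^6$. By (C.6) and Itô's isometry,
$$J_{\rm soc}(u)=\Delta(u)+\frac1N\sum_i\mathbb E\int_0^1\Big[|u_i|^2+m\big(\omega^\top(u_i-4\theta)\big)^2\Big]dt .$$
The integrand is minimized pointwise by
$$u_i^*=\frac{4m}{1+m}\,\omega\omega^\top\theta .$$
Since $\Delta(u^*)=0$, this is the optimal response. Let
$$\eta=\int_0^{1/2}\frac{dt}{1+m(t)}\le e^{-L/12}\int_0^\infty\frac{ds}{1+s^6}\le2e^{-L/12}.$$
Using $4\int_0^{1/2}\omega\omega^\top dt=I$, we find that the states under $u^*$ satisfy
$$\mathbb Eh^*(1)^2=16\int_0^{1/2}\frac{m\,dt}{(1+m)^2}\le16\eta,\qquad |\theta-y^*(1)|\le4\eta|\theta| .$$

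For an $\epsilon_1$-optimal response $u$, expansion about $u^*$ gives
$$\|u-u^*\|_N^2+\mathbb E\big(h(1)-h^*(1)\big)^2\le\epsilon_1 .$$
It follows that
$$\mathbb E|\theta-y(1)|^2+\mathbb Eh(1)^2\le\kappa\big(e^{-L/12}+\epsilon_1\big),\qquad \sup_t\mathbb E|w(t)|^2\le\frac{\|u-4\theta\|_N^2}{N}\le\frac\kappa N .\tag{C.7}$$

*(For the leader.)* For $t\le\frac12$, (C.5)–(C.7) give
$$\mathbb Eu_0(t)^2\le\kappa L^2e^{-L}\cdot Ne^{L/2}\cdot\frac1N=\kappa L^2e^{-L/2}.$$
For $t\ge\frac12$, we have $u_0(t)=Le^{-L(1-t)}h(1)$, and hence
$$\mathbb E\int_{1/2}^1u_0^2\,dt\le\frac L2\,\mathbb Eh(1)^2 .$$
Together with (C.7), these bounds give $J_0\le\kappa L^2(e^{-L/12}+\epsilon_1)$. $\square$
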